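\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent{\bf #1}}
\newcommand{\pf}{\par\vspace{0.2cm}\noindent{\bf Proof.} }
\newcommand{\fine}{$\blacksquare$\par\vspace{0.2cm}}

\begin{document}

\begin{center}
\bf Normed Sums in Exchangeable Arrays and Stationary Mixtures\\ of Infinitely Divisible Laws as Limits
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1pc}

\begin{abstract}
\noindent The nondegenerate limits in law of the normed row sums of an infinite exchangeable array are determined. They are exactly the nondegenerate mixtures of products of infinitely divisible laws whose mixing measure is invariant under a rescaling flow, and all these measures are described. For every norming exponent $H>1/2$ there are limits that are not mixtures of products of stable laws. This corrects and completes a theorem of Fortini, Ladelli and Regazzini. Convergence of three rows to a nondegenerate limit forces the norming constants to be regular, whereas convergence of one row does not. Necessary and sufficient conditions for convergence are given for the array and, under regular norming, for a single row. Finally, stable limits of a single row are considered. The exponents of regular variation compatible with a given strictly stable limit of uncentered sums are found. So are the $\alpha$-stable laws for which convergence, with norming exponent $1/\alpha$, implies convergence of the conditional laws to the same limit.

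\vspace{0.4cm} \noindent\textbf{AMS classification:} 60F05, 60G09, 60E07
\end{abstract}

\head{1. Motivation and plan of the paper.} The central limit problem for exchangeable random variables (r.v.'s, for short) goes back to \cite{BCRT}. Klass and Teicher \cite{KT} solved it for a Gaussian limit, without moment assumptions. They found, in particular, that the scale constants must vary regularly with exponent $1/2$ or $1$. Scale mixtures of Gaussians are treated in \cite{JH} under a condition on the conditional tails, and a recent study of the weak law of large numbers is \cite{BKS}. In \cite{FLR96} the sums in all the rows of an array are considered jointly, and their limits are shown to be mixtures of products of infinitely divisible laws. The work closest to ours is \cite{FLR}. Its main results, Theorems 2 and 3, assert that for the normed row sums of a fixed exchangeable array only stable laws of a single index can appear in the mixture. The rest of that paper gives criteria for convergence to such mixtures, and results for one row under assumptions on both the tails and the form of the limit.

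The assertion just recalled is not correct, as Example 1 shows. Our purpose is to find the actual class of limits and the conditions for convergence to its elements. Stable laws are the fixed points of a rescaling flow. It turns out that the mixing measure need only be {\em invariant} under this flow, and that every invariant measure occurs.

Several of the ideas are borrowed. The use of the array and of the Skorokhod representation comes from \cite{FLR96,FLR}. The derivation of regular variation from convergence of types, and the passage from self-similarity to stationarity, are due to Lamperti \cite{Lamperti}. For self-similar processes built from scale-invariant random measures see \cite{OBV}. Logarithmic mixtures of semistable laws, on which our examples rest, appear in other limit problems in \cite{BCCM,BKSch}. That the laws of the partial sums need not determine the law of an exchangeable sequence is known from \cite{EZ,Lin}.

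Section 2 contains the notation, the counterexample and two lemmas. Section 3 identifies and describes the limits of the array (Theorems 1--2), states exactly when the conclusion of \cite{FLR} holds (Theorem 3), and gives convergence criteria (Theorem 4). Section 4 deals with a single row (Theorems 5--8). Section 5 lists what is left open.

\head{2. Background and notation.} Let $\{X_{ij}:i,j\geq1\}$ be exchangeable real r.v.'s. By de Finetti's theorem they are conditionally independent and identically distributed (i.i.d.) given a random probability measure (p.m.) $p^*$. A {\em norming} is a pair of real sequences $(a_n)$, $(b_n)$ with $0<b_n\to+\infty$. Put
\[
c_n:=\frac{a_n}{b_n},\qquad T_{in}:=\frac{X_{i1}+\dots+X_{in}-a_n}{b_n},\qquad {\bf T}_n:=(T_{1n},T_{2n},\dots).
\]
Let $p_n$ and $\mu_n$ be the conditional laws of $X_{11}/b_n$ and of $T_{1n}$ given $p^*$. They are random elements of the space $\PP$ of p.m.'s on $\RR$, endowed with weak convergence ($\Rightarrow$) and a compatible metric ${\rm dist}$. The joint law of the first $k$ row sums is the mixture $E\mu_n^{\otimes k}$. A limit of these laws is called {\em nondegenerate} if its one-dimensional marginal is not a point mass.

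We use three standard facts; see Section 7 of \cite{Aldous}. A family of random p.m.'s $\mu$ is tight in $\PP$ if and only if the family of their means $E\mu$ is tight in $\RR$. The mixture $E\mu^{\otimes k}$ depends continuously on the law of $\mu$, and determines it when $k=\infty$. Finally, ${\bf T}_n$ converges in law if and only if $\mu_n\tod\mu$ for some random p.m. $\mu$, and the limit is then $E\mu^{\otimes\infty}$. By a {\em limit point} we shall mean a limit in law of a subsequence of $(\mu_n)$.

The characteristic function (c.f.) of an infinitely divisible law $\mu$ is written as $\hat\mu=e^{-\psi_\mu}$, where
\[
\psi_\mu(t)=-i\gamma t+\frac{\sigma^2t^2}{2}+\int\big(1-e^{itx}+itx\II_{\{|x|\leq1\}}\big)\Lambda(dx).
\]
We call $\psi_\mu$ the {\em exponent} and $(\gamma,\sigma^2,\Lambda)$ the {\em triple} of $\mu$. The law with exponent $s\psi_\mu$ is $\mu^{*s}$. Infinitely divisible laws form a closed subset of $\PP$, on which weak convergence amounts to locally uniform convergence of exponents. Moreover, $\psi_\mu(t)/t^2\to\sigma^2/2$ as $|t|\to+\infty$. See \cite{Sato}.

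Next we define regular normings and the flow. Set
\[
B_{m,n}:=\frac{b_m}{b_n},\qquad A_{m,n}:=\frac{a_m-ma_n/n}{b_n},\qquad
\ell_H(s):=\begin{cases}(s^H-s)/(H-1)&\text{if }H\neq1\\ s\log s&\text{if }H=1,\end{cases}
\]
and note that
\begin{equation}\label{ell}
\ell_H(rs)=s^H\ell_H(r)+r\ell_H(s)\qquad(r,s>0).
\end{equation}
For real $H$ and $\kappa$, the norming is called {\em $(H,\kappa)$-regular} if
\[
B_{m,n}\to s^H,\qquad A_{m,n}\to\kappa\ell_H(s)\qquad\text{whenever } n\to+\infty,\ m/n\to s\in(0,+\infty).
\]
The first condition means that $b_n=n^Hh(n)$, where $h$ always denotes a slowly varying function. The second holds with $\kappa=0$ if, for instance, $a_n$ is proportional to $n$.

For $s>0$ and $\mu$ infinitely divisible, let $R_s\mu$ be the image of $\mu^{*s}$ under $y\mapsto(y-\kappa\ell_H(s))/s^H$, so that
\begin{equation}\label{flow}
\psi_{R_s\mu}(t)=s\psi_\mu(ts^{-H})+it\kappa\ell_H(s)s^{-H}.
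\end{equation}
The map $(s,\mu)\mapsto R_s\mu$ is continuous, and $R_rR_s=R_{rs}$ by \eqref{ell}. A law fixed by every $R_s$ is a point mass or is stable of index $1/H$. A {\em random} infinitely divisible law $\mu$ is called {\em $(H,\kappa)$-stationary} if $R_s\mu\eqd\mu$ for every $s>0$. When $H\neq1$, formula \eqref{flow} shows that
\begin{equation}\label{transl}
\mu*\delta_{\kappa/(1-H)}\text{ is $(H,\kappa)$-stationary if and only if $\mu$ is $(H,0)$-stationary.}
\end{equation}

\head{Example 1.} Let $U$ be uniform on $(0,2\pi)$, and put $\psi(0):=0$ and
\[
\psi(t):=|t|^{1/2}\Big(1+\frac15\cos(U+\log|t|)\Big)\qquad(t\neq0).
\]
For $t>0$ one has $\psi''(t)=-\frac14t^{-3/2}(1+\cos(U+\log t))\leq0$. By P\'olya's criterion, $e^{-\psi}$ is the c.f. of a random p.m. $p^*$. Take $a_n=0$ and $b_n=n^2$. Then $\mu_n$ is obtained from $p^*$ by changing $U$ into $U-2\log n$. Hence ${\bf T}_n$ has law $E(p^*)^{\otimes\infty}$ for every $n$. No realization of $p^*$ is stable. By uniqueness of the mixing measure, the limit is not a mixture of products of stable laws. \fine

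The gap in the proof of Theorem 2 of \cite{FLR} occurs where an almost sure identity for a random c.f. is deduced from an equality of expectations. The next lemma gives what remains true. In it, $\mu_{m,n}:=p_n^{*m}*\delta_{-mc_n/n}$ is the conditional law of $B_{m,n}T_{1m}+A_{m,n}$.

\head{Lemma 1.} {\em Suppose that $\mu_n\tod\mu$ along a subsequence. Let $n$ run through it, and let $m/n\to s\in(0,+\infty)$.}

\noindent(i) {\em The law $\mu$ is a.s. infinitely divisible, $c_n/n\to0$, and $(\mu_n,\mu_{m,n})\tod(\mu,\mu^{*s})$. If the norming is $(H,\kappa)$-regular, then $(\mu_n,\mu_m)\tod(\mu,R_s\mu)$.}

\noindent(ii) {\em If the whole sequence $(T_{1n})$ converges in law to a nondegenerate r.v. $T$, there are continuous functions $B>0$ and $A$, depending on the subsequence, such that $B_{m,n}\to B(s)$, $A_{m,n}\to A(s)$, and $B(s)T+A(s)$ has law $E\mu^{*s}$.}

\pf Since $p_n\Rightarrow\delta_0$, the Skorokhod representation allows us to assume that $(p_n,\mu_n)\to(\delta_0,\mu)$ pointwise, with $\mu_n=p_n^{*n}*\delta_{-c_n}$. Fix a sample point. By Khintchine's theorem $\mu$ is infinitely divisible. The c.f.'s converge locally uniformly to limits without zeros, so their continuous logarithms converge too:
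\[
-n\,{\rm Log}\,\hat p_n(t)+itc_n\to\psi_\mu(t),\qquad {\rm Log}\,\hat p_n(t)\to0 .
\]
Division by $n$ gives $c_n/n\to0$, and multiplication by $m/n$ gives $\mu_{m,n}\Rightarrow\mu^{*s}$. As $\mu_m$ is the image of $\mu_{m,n}$ under $y\mapsto(y-A_{m,n})/B_{m,n}$, (i) follows.

If $E\mu^{*s}=\delta_y$, then $\mu=\delta_{y/s}$ a.s., which is excluded in (ii). Hence the convergence of types theorem applies to $T_{1m}$ and $B_{m,n}T_{1m}+A_{m,n}$. The resulting limits $B(s)>0$ and $A(s)$ are determined by $E\mu^{*s}$. They are continuous in $s$ by the same theorem. \fine

To state convergence criteria, put $\chi(x):=\max(-1,\min(x,1))$ and
\[
\Lambda_n:=np_n,\qquad\gamma_n:=n\int\chi\,dp_n,\qquad v_n:=n\Big[\int\chi^2dp_n-\Big(\int\chi\,dp_n\Big)^2\Big].
\]
Here $\Lambda_n$ is viewed as a Radon measure on $[-\infty,+\infty]\setminus\{0\}$, with the vague topology. The following is a variant of Theorem 2 of \cite{FLR96}.

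\head{Lemma 2.} {\em Along any subsequence, $\mu_n$ converges in law if and only if $(\Lambda_n,\gamma_n-c_n,v_n)$ converges in law to a limit whose first component has no mass at $\pm\infty$. If the limit of $\mu_n$ has triple $(\gamma,\sigma^2,\Lambda)$, the latter limit is}
\[
\Big(\Lambda,\ \gamma+\Lambda(1,+\infty)-\Lambda(-\infty,-1),\ \sigma^2+\int\chi^2d\Lambda\Big).
\]

\pf For nonrandom $p_n\Rightarrow\delta_0$ this is the classical central convergence criterion; see Theorem VII.2.35 of \cite{JS}. All the quantities involved are functions of $p_n$. The general case therefore follows, in both directions, from a Skorokhod representation of the convergent sequence jointly with $(p_n)$. \fine

\head{3. Limits of the row sums of an exchangeable array.} We consider the two problems posed in Section 3 of \cite{FLR}: (I) to find all limiting laws of ${\bf T}_n$; (II) to give necessary and sufficient conditions for convergence. The answer to (I) extends to finitely many rows.

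\head{Theorem 1.} {\em Let $k\in\NN\cup\{\infty\}$. In $1^o$ and $2^o$ assume that the joint law of the first $k$ sums $T_{in}$ converges weakly to a nondegenerate law $Q$.}

\noindent$1^o$. {\em If $k\geq3$, the norming is $(H,\kappa)$-regular for some $H$ and $\kappa$.}

\noindent$2^o$. {\em For any $k$, if the norming is $(H,\kappa)$-regular, then $H\geq1/2$ and $Q=E\mu^{\otimes k}$ for some $(H,\kappa)$-stationary $\mu$. The law of $\mu$ is unique when $k=\infty$.}

\noindent$3^o$. {\em Conversely, let $\mu$ be $(H,\kappa)$-stationary with $H\geq1/2$. There is an exchangeable array such that, with the $(H,\kappa)$-regular norming $a_n=\kappa\ell_H(n)$, $b_n=n^H$, the law of ${\bf T}_n$ is $E\mu^{\otimes\infty}$ for every $n$.}

\pf $1^o$. Let $r\in\{2,3\}$. By exchangeability,
\[
T_{1n}+\dots+T_{rn}\eqd B_{rn,n}T_{1,rn}+A_{rn,n}.
\]
The left side converges in law along the whole sequence. Its limit is $E\mu^{*r}$ for any limit point $\mu$, and is nondegenerate by Lemma 1. By convergence of types, $B_{rn,n}\to B_r>0$ and $A_{rn,n}\to A_r$ along the whole sequence. Define $H$ and $\kappa$ by $B_2=2^H$ and $A_2=\kappa\ell_H(2)$.

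Take a subsequence along which $\mu_n$ converges in law, and let $A$, $B$ be as in Lemma 1 (ii). Then $A(1)=0$ and $B(1)=1$. The identities $B_{rm,n}=B_{rm,m}B_{m,n}$ and $A_{rm,n}=A_{rm,m}B_{m,n}+rA_{m,n}$ yield
\[
B(rs)=B_rB(s),\qquad A(rs)=A_rB(s)+rA(s)\qquad(r=2,3;\ s>0).
\]
The positive continuous function $B(s)s^{-H}$ is unchanged by $s\mapsto2s$, so it is bounded away from $0$ and $+\infty$. This forces $B_3=3^H$, and the function is unchanged by $s\mapsto3s$ as well. The numbers $2^i3^j$ $(i,j\in\mathbb Z)$ are dense in $(0,+\infty)$, whence $B(s)=s^H$.

Now put $D(s):=(A(s)-\kappa\ell_H(s))/s$. By \eqref{ell},
\[
D(2s)=D(s),\qquad D(3s)=D(s)+\tfrac13\big(A_3-\kappa\ell_H(3)\big)s^{H-1}.
\]
The first relation makes $D$ bounded. So the coefficient of $s^{H-1}$ vanishes: for $H\neq1$ because $s^{H-1}$ is unbounded, and for $H=1$ by iteration. As before, $D\equiv D(1)=0$. The limits $A$ and $B$ thus do not depend on the subsequence. Since $(\mu_n)$ is tight, the norming is $(H,\kappa)$-regular.

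$2^o$. Let $\mu'$ be a limit point. By Lemma 1 (i), every $R_s\mu'$ is a limit point, so $E(R_s\mu')^{\otimes k}=Q$. We now apply the averaging of Krylov and Bogolyubov. Let $V_L$ be uniform on $(0,L)$ and independent of $\mu'$, and set $\mu^{(L)}:=R_{\exp V_L}\mu'$. Then $E(\mu^{(L)})^{\otimes k}=Q$ for every $L$. In particular, this family is tight. Let $\mu$ be a limit in law of it along some sequence $L\to+\infty$. Then $\mu$ is a.s. infinitely divisible and $E\mu^{\otimes k}=Q$. The laws of $\mu^{(L)}$ and $R_s\mu^{(L)}$ differ by at most $|\log s|/L$ on any Borel set. Since $R_s$ is continuous, $R_s\mu\eqd\mu$.

If $H<1/2$, every exponent $\psi$ satisfies $s\psi(ts^{-H})\to0$ as $s\to0$. Hence $\delta_0$ is the only $(H,0)$-stationary law, and $Q$ would be degenerate by \eqref{transl}. Uniqueness for $k=\infty$ is part of de Finetti's theorem.

$3^o$. Take $p^*=\mu$. Then $\mu_n=R_n\mu\eqd\mu$. The norming is regular by \eqref{ell}. \fine

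\head{3.1 Description of the stationary laws.} Let $H>1/2$ and $\alpha:=1/H$. To a pair $\xi=(\xi_+,\xi_-)$ of Radon measures on $\RR$ associate the measure $\Lambda_\xi$ on $\RR\setminus\{0\}$ given by
\[
\int F\,d\Lambda_\xi=\int F(e^u)e^{-\alpha u}\xi_+(du)+\int F(-e^u)e^{-\alpha u}\xi_-(du).
\]
Every L\'evy measure has this form for exactly one $\xi$. Those of $\alpha$-stable laws correspond to $\xi_\pm(du)=c_\pm du$. Let $\theta_v$ be the shift, $\theta_v\xi(C):=\xi(C+v)$. A change of variable shows that
\begin{equation}\label{shift}
\text{if $\mu$ has L\'evy measure $\Lambda_\xi$, then $R_s\mu$ has L\'evy measure $\Lambda_{\theta_{H\log s}\xi}$.}
\end{equation}
A random $\xi$ is {\em stationary} if $\theta_v\xi\eqd\xi$ for all $v$. It is {\em tempered} if, a.s.,
\[
\int e^{-\epsilon|u|}(\xi_++\xi_-)(du)<+\infty\qquad\text{for every }\epsilon>0.
\]
For instance, every stationary $\xi$ of finite intensity is tempered. If $\xi$ is tempered, $\Lambda_\xi$ is a L\'evy measure. If in addition $\alpha\neq1$, the integral
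\[
\int\big(1-e^{itx}+itx\II_{\{\alpha>1\}}\big)\Lambda_\xi(dx)
\]
converges and is the exponent of a law, which we denote by $\mu_\xi$. The next lemma is a form of Tanny's zero-one law \cite{Tanny}; we include a proof.

\head{Lemma 3.} {\em If $\xi$ is stationary and $\Lambda_\xi$ is a.s. a L\'evy measure, then $\xi$ is tempered.}

\pf Put $N_j:=\log\big(1+(\xi_++\xi_-)[j,j+1)\big)$. Since $\int\chi^2d\Lambda_\xi<+\infty$, one has $N_j\leq2|j|+O(1)$ a.s. Hence $M_j:=\sup_{l\geq0}(N_{j+l}-3l)$ is a finite stationary sequence, and $M_{j+1}\leq M_j+3$. The ergodic theorem for the nonnegative r.v.'s $3+M_j-M_{j+1}$ shows that $M_j/j$ has an a.s. limit in the extended line as $j\to+\infty$. This limit is $0$, because $M_j/j\toP0$. As $0\leq N_j\leq M_j$, we get $N_j/j\to0$ a.s. The same argument works for $j\to-\infty$. \fine

\head{Theorem 2.} {\em A random infinitely divisible law $\mu$ is $(H,\kappa)$-stationary if and only if it has the following form.}

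\noindent(i) {\em For $H=1/2$: $\mu$ is Gaussian with mean $2\kappa$ and a random variance $\sigma^2\geq0$.}

\noindent(ii) {\em For $H>1/2$, $H\neq1$: $\mu=\mu_\xi*\delta_{\kappa/(1-H)}$, with $\xi$ stationary and tempered.}

\noindent(iii) {\em For $H=1$: $\mu$ has triple $(g(0),0,\Lambda_\xi)$, where $\xi$ is tempered, the process $(g(u))_{u\in\RR}$ is jointly stationary with $\xi$, and}
\begin{equation}\label{cob}
g(v)-g(u)=(\xi_+-\xi_-)(u,v]-\kappa(v-u)\qquad(u<v).
\end{equation}

\pf In (i) and (ii) we may take $\kappa=0$, by \eqref{transl}. Let $\mu$ have triple $(\gamma,\sigma^2,\Lambda)$. For $H=1/2$, the law $R_s\mu$ converges as $s\to0$ to the centered Gaussian law of variance $\sigma^2$. Such laws are fixed by the flow, and (i) follows.

Let $H>1/2$ and let $\mu$ be stationary. The Gaussian variance of $R_s\mu$ is $s^{1-2H}\sigma^2$. Its law does not depend on $s$, so $\sigma^2=0$. By \eqref{shift} and Lemma 3, $\Lambda=\Lambda_\xi$ with $\xi$ stationary and tempered.

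If $H\neq1$, write $\mu=\mu_\xi*\delta_M$, where $M$ is a real r.v. Then
\[
R_s\mu=\mu_{\theta_{H\log s}\xi}*\delta_{s^{1-H}M}.
\]
So $s^{1-H}M\eqd M$ for all $s$, and $M=0$. The same formula proves the converse.

If $H=1$, let $g(v)$ be the first component of the triple of $R_{e^v}\mu$. By \eqref{flow},
\[
g(v)=\gamma+\int x\big(\II_{\{|x|\leq e^v\}}-\II_{\{|x|\leq1\}}\big)\Lambda_\xi(dx)-\kappa v .
\]
This is equivalent to \eqref{cob} together with $g(0)=\gamma$. Thus a law without Gaussian part and its pair $(g,\xi)$ determine each other, and $R_{e^v}$ acts on the pair as the shift by $v$. This proves (iii) in both directions. \fine

\head{Remark 1.} (1) Let $U$ be uniform on $(0,1)$ and $\xi_+=\xi_-=\sum_{j\in\mathbb Z}\delta_{j+U}$, with $\kappa=0$ and $g=0$. For every $H>1/2$ this gives a limit in which no mixed law is stable.

\noindent(2) If $H=1$ and $\xi_\pm(du)=c_\pm du$, a stationary solution of \eqref{cob} exists exactly when $c_+-c_-=\kappa$ a.s. Skewed $1$-stable laws, which are absent from Remark 1 of \cite{FLR}, therefore occur when $\kappa\neq0$. \fine

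We can now say which hypothesis is missing from Theorem 3 of \cite{FLR}.

\head{Theorem 3.} {\em Suppose that ${\bf T}_n$ converges in law to a nondegenerate limit. This limit is a mixture of products $\pi^{\otimes\infty}$ with $\pi$ stable or degenerate if and only if
\begin{equation}\label{slow}
{\rm dist}(\mu_{2n},\mu_n)\toP0\qquad\text{and}\qquad{\rm dist}(\mu_{3n},\mu_n)\toP0 .
\end{equation}
In that case the nondegenerate laws in the mixture have index $1/H$, where $b_n=n^Hh(n)$.}

\pf By Theorem 1 the norming is regular and $\mu_n\tod\mu$ with $\mu$ stationary. By Lemma 1 (i), condition \eqref{slow} means that $R_2\mu=R_3\mu=\mu$ a.s. By continuity, this says that $\mu$ is a.s. fixed by the whole flow. Then $\mu$ is a.s. degenerate or stable of index $1/H$.

Conversely, let $\mu$ be a.s. stable or degenerate. If $H=1/2$, it is fixed by the flow, by Theorem 2 (i). If $H>1/2$, it has no Gaussian part, and $\xi_\pm(du)=c_\pm e^{(\alpha-\alpha')u}du$ for some random $c_\pm$ and $\alpha'$. Since $\xi$ is tempered, $\xi_\pm(du)=c_\pm du$. When $H=1$, the stationary process $g$ is then affine, hence constant. So $\mu$ is fixed by the flow in all cases. \fine

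\head{3.2 Convergence criteria.} We turn to problem (II). For nondegenerate limits, Theorem 1 allows us to assume that $b_n=n^Hh(n)$ with $H\geq1/2$. The case $H=1/2$ is covered by Theorem 6 below. For $H>1/2$, two of the three convergence conditions of Lemma 2 (one, if $H=1$) can be reduced to tightness. The condition on the tails is
\begin{equation}\label{tails}
\Lambda_n\tod\Lambda\quad\text{for some random measure $\Lambda$ with no mass at }\pm\infty .
\end{equation}

\head{Theorem 4.} {\em Let $b_n=n^Hh(n)$ with $H>1/2$.}

\noindent(i) {\em Let $H\neq1$. There are constants $a_n$ for which ${\bf T}_n$ converges in law if and only if \eqref{tails} holds and the sequences $(v_n)$ and $(\gamma_n-{\rm med}\,\gamma_n)$ are tight, {\rm med} denoting a median.}

\noindent(ii) {\em Let $H\neq1$ and let $(a_n)$ be given. Then ${\bf T}_n$ converges in law if and only if \eqref{tails} holds and $T_{1n}$ converges in law. In that case $\Lambda=\Lambda_\xi$ with $\xi$ stationary and tempered, and the limit is $E(\mu_\xi*\delta_y)^{\otimes\infty}$ for a constant $y$.}

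\noindent(iii) {\em Let $H=1$ and let $(a_n)$ be given. Then ${\bf T}_n$ converges in law if and only if \eqref{tails} holds, $(\Lambda_n,\gamma_n-c_n)$ converges in law, and $(v_n)$ is tight.}

\pf {\bf Necessity} follows from Lemma 2.

\noindent{\bf Sufficiency.} In (i) choose provisionally $c_n={\rm med}\,\gamma_n$. In all three cases $(\mu_n)$ is tight; in (i) and (iii) this follows from Lemma 2. Hence the limit points form a tight family. By Lemma 2, the L\'evy measure of each of them has the law of $\Lambda$.

Let $\mu_n\tod\mu$ along a subsequence, and let $R_s$ be the flow with parameters $(H,0)$. For $m=[sn]$, Lemma 1 (i) gives
\[
\mu_m*\delta_{A_{m,n}/B_{m,n}}\tod R_s\mu .
\]
Since $(\mu_m)$ is tight, the constants $A_{m,n}/B_{m,n}$ are bounded. So there is a constant $y_s$ such that $R_s\mu*\delta_{y_s}$ is a limit point. It follows that
\begin{equation}\label{tight}
\{\psi_{R_s\mu}(1)-iy_s:\ s>0\}\quad\text{is a tight family of r.v.'s.}
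\end{equation}
The real parts are at least $s^{1-2H}\sigma^2/2$, where $\sigma^2$ is the Gaussian variance of $\mu$. Letting $s\to0$ gives $\sigma^2=0$. In case (iii), Lemma 2 now shows that all limit points have the same law.

Let $H\neq1$. By \eqref{shift}, the L\'evy measure of $\mu$ is $\Lambda_\xi$ with $\xi$ stationary, hence tempered. Write $\mu=\mu_\xi*\delta_M$. The r.v.'s in \eqref{tight} equal $\psi_{R_s\mu_\xi}(1)-i(s^{1-H}M+y_s)$, and the law of the first term does not depend on $s$. So $\{s^{1-H}M+y_s:s>0\}$ is tight, and $M$ is a.s. constant. Thus any two limit points agree in law up to a nonrandom translation.

In (ii) they all have the same mean $E\mu$, so this translation is zero. In (i), define $z_n$ by $E\arctan(T_{1n}-z_n)=0$. The sequence $(z_n)$ is bounded by tightness, so the above argument still applies after $a_n$ is changed into $a_n+z_nb_n$. Every limit point then satisfies $E\int\arctan\,d\mu=0$, and the translation is again zero. \fine

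Part (ii) may be compared with Theorem 10 of \cite{FLR}, where $\Lambda$ is assumed to be symmetric and stable and the form of the limit is prescribed.

\head{4. A single sequence of exchangeable r.v.'s.} Every infinite exchangeable sequence $(X_j)$ can be realized as the first row of an array. We write $T_n$ for $T_{1n}$ and $\phi_n$ for its c.f. Every law $G$ is a limit of such sums: take $a_n=0$, $b_n=n$ and $X_j=X_1$ for all $j$, with $X_1$ of law $G$. So limits must be classified relative to the norming. By Theorem 1, the nondegenerate limits under $(H,\kappa)$-regular normings are exactly the nondegenerate laws $E\mu$ with $\mu$ as in Theorem 2.

Section 5 of \cite{FLR} asks for criteria that involve random numbers instead of random measures. Under regular norming, one family of real r.v.'s suffices. Extend $(a_n)$ and $(b_n)$ by linear interpolation to functions $a$ and $b$ on $[1,+\infty)$. Let $f$ be the c.f. of $p^*$, and let $C$ be a standard Cauchy r.v. independent of $p^*$. Put
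\[
W_x:=-x\,{\rm Log}\,f\Big(\frac1{b(x)}\Big)+i\,\frac{a(x)}{b(x)},\qquad Z_x:=C\re W_x-\im W_x,
\]
with the convention $W_x:=0$ when $|f(1/b(x))-1|\geq1/2$.

\head{Theorem 5.} {\em Let the norming be $(H,\kappa)$-regular, with $H\geq1/2$. Then $T_n$ converges in law if and only if $Z_x$ converges in law as $x\to+\infty$ through the reals. The respective limiting c.f.'s $\phi$ and $\zeta$ are related by
\begin{equation}\label{zeta}
\zeta(s)=\phi(s^H)e^{i\kappa\ell_H(s)}\qquad(s>0).
\end{equation}
If moreover $p^*$ is a.s. symmetric and $a_n=0$, then $\phi(t)=E\exp(-W|t|^{1/H})$ for some r.v. $W\geq0$.}

\pf Since $\re W_x\geq0$, the c.f. of $Z_x$ is $\zeta_x(s)=Ee^{-sW_x}$ for $s>0$. Define $A_{m,x}$ and $B_{m,x}$ for real $x$ by means of $a$ and $b$. They tend to $\kappa\ell_H(s)$ and $s^H$ when $m/x\to s$, because $b_{n+1}/b_n\to1$ and $a(x)/x$ is monotone between consecutive integers. The definitions give, uniformly in $m\in\NN$,
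\begin{equation}\label{link}
\zeta_x(m/x)=\phi_m(B_{m,x})e^{iA_{m,x}}+o(1)\qquad(x\to+\infty).
\end{equation}

Suppose that $T_n$ converges in law. Then $c_n/n\to0$ by Lemma 1, so $W_x/x\to0$. For $m=[sx]$ we get $|\zeta_x(s)-\zeta_x(m/x)|\leq E\min(2,|W_x|/x)\to0$. By \eqref{link}, $\zeta_x(s)$ tends to the right side of \eqref{zeta}. This tends to $1$ as $s\to0$, and L\'evy's continuity theorem applies.

Conversely, suppose that $\zeta_x\to\zeta$ locally uniformly, and fix $t>0$. By regular variation and the intermediate value theorem, for large $m$ there are $x_m$ with $b(x_m)=b_m/t$ and $m/x_m\to s:=t^{1/H}$. By \eqref{link}, $\phi_m(t)\to\zeta(s)e^{-i\kappa\ell_H(s)}$, and the continuity theorem applies again.

In the symmetric case $W_x\geq0$ and $\kappa=0$. The Laplace transforms of the $W_x$ converge to $\phi(s^H)$, so $W_x$ converges in law to some $W$. This gives the last assertion. \fine

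When $H=1/2$ one row controls the whole array, whatever the centering. In Theorem 9 of \cite{FLR}, which refines a result of \cite{JH}, it is assumed both that $\Lambda_n\toP0$ and that the limit is a mixture of Gaussians. For $b_n=n^{1/2}h(n)$ both properties are automatic.

\head{Theorem 6.} {\em Let $b_n=n^{1/2}h(n)$ and let $(a_n)$ be arbitrary. Then $T_n$ converges in law if and only if
\[
\Lambda_n\toP0,\qquad\gamma_n-c_n\toP y,\qquad v_n\tod\sigma^2
\]
for a constant $y$ and a finite r.v. $\sigma^2$. In that case ${\bf T}_n$ converges in law to $E\,N(y,\sigma^2)^{\otimes\infty}$.}

\pf Sufficiency and the last statement follow from Lemma 2. So does necessity when the limit is a constant. Let $T_n\tod T$, with $T$ nondegenerate and of c.f. $\phi$. Let $\mu$ be a limit point, with Gaussian variance $\sigma^2$. By Lemma 1 (ii),
\[
\phi(t)e^{itA(s)/\sqrt s}=E\exp\{-s\psi_\mu(t/\sqrt s)\}\to Ee^{-\sigma^2t^2/2}\qquad(s\to0).
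\]
Thus $T+A(s)/\sqrt s$ converges in law. Hence $A(s)/\sqrt s$ has a finite limit $-y$, and $\phi(t)=e^{iyt}Ee^{-\sigma^2t^2/2}$.

Write $\mu=N(y,\sigma^2)*\pi$, where $\pi$ is a random p.m. Since $\phi=E\hat\mu$, we obtain
\[
E\big[e^{-\sigma^2t^2/2}(1-\re\hat\pi(t))\big]=0\qquad(t\in\RR).
\]
So $\pi=\delta_0$ a.s. As $\phi$ determines $y$ and the law of $\sigma^2$, all limit points have the same law. Lemma 2 completes the proof. \fine

We pass to stable limits. A nondegenerate strictly stable law $G$ of index $\alpha$ has exponent
\begin{equation}\label{zol}
\lambda t^\alpha e^{-i\pi\alpha(\rho-1/2)}\qquad(t>0),
\end{equation}
where $\lambda>0$ and $\rho=G(0,+\infty)$. For $\alpha\neq1$, the possible values of $\rho$ are those in $[0,1]$ with $\max(\rho,1-\rho)\leq1/\alpha$. See \cite{Zol}. When $\alpha=2$, the next theorem gives the two exponents $1/2$ and $1$ of \cite{KT}.

\head{Theorem 7.} {\em Let $G$ be nondegenerate and strictly stable of index $\alpha$, and let $\rho=G(0,+\infty)$. There exist an exchangeable sequence and constants $b_n=n^Hh(n)\to+\infty$ such that the law of $(X_1+\dots+X_n)/b_n$ converges to $G$ if and only if}
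\[
H=1\qquad\text{\em or}\qquad\max(\rho,1-\rho)\leq H\leq1/\alpha .
\]

\pf {\bf Sufficiency.} The case $H=1$ was settled at the beginning of this section. Otherwise, $\psi_0(t):=t^{1/H}e^{-i\pi(\rho-1/2)/H}$, $t>0$, defines a stable exponent. Since $\alpha H\leq1$, there is an r.v. $V\geq0$ with $Ee^{-zV}=\exp(-\lambda z^{\alpha H})$ for $\re z\geq0$. Let $p^*$ have exponent $V\psi_0$, and let $b_n=n^H$. Then $\mu_n=p^*$, and $Ep^*=G$ by \eqref{zol}.

\noindent{\bf Necessity.} Let $H\neq1$. By Theorem 1, $H\geq1/2$ and $G=E\mu$ for an $(H,0)$-stationary $\mu$. In particular $\psi_\mu(t)\eqd t^{1/H}\psi_\mu(1)$ for $t>0$. Let $(Y,Y')$ have law $E\mu^{\otimes2}$. For $0<q<\alpha$ and $0<t\leq1$, concavity gives
\[
t^{1/H}E\big(1-e^{-2\re\psi_\mu(1)}\big)\leq E\big(1-|\hat\mu(t)|^2\big)=E\big(1-\cos t(Y-Y')\big)\leq2t^qE|Y-Y'|^q .
\]
The last expectation is finite. The first one is positive: otherwise $\mu$ would a.s. be a point mass, and hence $\delta_0$ by Theorem 2. Letting $t\to0$ gives $q\leq1/H$. Therefore $H\leq1/\alpha$.

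It remains to prove that $\rho\leq H$, since $1-\rho\leq H$ then follows by reflection. This is trivial for $H>1$. For $H=1/2$ the law $G$ is symmetric, by Theorem 2. So let $1/2<H<1$, and suppose that $\rho>H$.

The process $u\mapsto\mu^{*e^u}(0,+\infty)=(R_{e^u}\mu)(0,+\infty)$ is stationary with mean $\rho$. By the ergodic theorem and Theorem 2, we can fix a realization $\mu=\mu_\xi$, with $\xi$ tempered, for which
\[
\frac1{\log n}\int_1^n\mu^{*s}(0,+\infty)\frac{ds}s\to\bar\rho>H .
\]
Choose $p$ with $H<1/p<\bar\rho$, so that $1<p<2$. As $\xi$ is tempered, $\int_{|x|>1}|x|^p\Lambda_\xi(dx)<+\infty$. Thus $\mu$ has a finite $p$-th moment, and its mean is zero.

Observe the L\'evy process associated with $\mu$ at the points of an independent Poisson process of unit rate. This gives a centered random walk $(U_j)$ whose steps have a finite $p$-th moment. Let $\tau:=\inf\{j\geq1:U_j>0\}$. The Sparre Andersen formula (Section XII.7 of \cite{Feller}), with $z=1-1/n$, gives
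\[
-\log(1-Ez^\tau)=\sum_{j\geq1}\frac{z^j}jP(U_j>0)=\int_0^{+\infty}\big(e^{-s/n}-e^{-s}\big)\mu^{*s}(0,+\infty)\frac{ds}s=(\bar\rho+o(1))\log n .
\]
Since $1-Ez^\tau\geq(1-e^{-1})P(\tau>n)$, we get $P(\tau>n)\leq n^{-\bar\rho+o(1)}$. Hence $E\tau^{1/p}<+\infty$.

Let $\tau_j$ be the $j$-th strict ascending ladder epoch. The Marcinkiewicz--Zygmund strong law gives $\tau_j=o(j^p)$ and $U_n=o(n^{1/p})$ a.s. So $U_{\tau_j}=o(j)$ a.s. This is impossible, because $U_{\tau_j}$ is a sum of $j$ strictly positive i.i.d. r.v.'s. \fine

The remaining results use an explicit family of stationary laws. Let $\alpha\in(0,1)\cup(1,2)$, $\omega>0$ and $z:=\alpha+i\omega$. Take complex numbers $d_\pm$, real numbers $c_\pm\geq2|d_\pm|$, and $U$ uniform on $(0,2\pi)$. The pair
\[
\xi_\pm(du):=\big\{c_\pm+2\re\big(d_\pm e^{i(U-\omega u)}\big)\big\}du
\]
is stationary and tempered, so $\mu_\xi$ is $(1/\alpha,0)$-stationary. For $t>0$, the classical formula
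\[
\int_0^{+\infty}\big(1-e^{\pm itx}\pm itx\II_{\{\alpha>1\}}\big)x^{-1-z}dx=-\Gamma(-z)e^{\mp i\pi z/2}t^z
\]
holds for $z$, and also with $\bar z$ or $\alpha$ in place of $z$. It gives
\begin{equation}\label{family}
\psi_{\mu_\xi}(t)=t^\alpha\big(w_0+w_1e^{iU}t^{i\omega}+w_2e^{-iU}t^{-i\omega}\big)\qquad(t>0),
\end{equation}
where
\begin{align*}
w_0&=-\Gamma(-\alpha)\big(c_+e^{-i\pi\alpha/2}+c_-e^{i\pi\alpha/2}\big),\\
w_1&=-\Gamma(-z)\big(d_+e^{-i\pi z/2}+d_-e^{i\pi z/2}\big),\\
w_2&=-\Gamma(-\bar z)\big(\bar d_+e^{-i\pi\bar z/2}+\bar d_-e^{i\pi\bar z/2}\big).
\end{align*}
Expanding the exponential and integrating over $U$, we find
\begin{equation}\label{bessel}
E\hat\mu_\xi(t)=e^{-w_0t^\alpha}I_0(wt^\alpha)\qquad(t>0),
\end{equation}
where $w^2=4w_1w_2$ and $I_0(x)=\sum_{j\geq0}(x/2)^{2j}/j!^2$.

Call a nondegenerate $\alpha$-stable law $G$ {\em rigid} if the following holds for every exchangeable sequence and every norming with $b_n=n^{1/\alpha}h(n)$: whenever the law of $T_n$ converges to $G$, one has $\mu_n\toP G$. By Lemma 2, convergence to a rigid law under such a norming is equivalent to the classical conditions for i.i.d. summands, required of $p^*$ in probability.

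\head{Theorem 8.} {\em A nondegenerate $\alpha$-stable law $G$ is rigid if and only if either $\alpha=2$, or $\alpha\neq1$ and the L\'evy measure of $G$ is carried by one of the half-lines $(0,+\infty)$, $(-\infty,0)$.}

\pf If $\alpha=1$, the sequence $X_j=X_1$ shows that $G$ is not rigid. Let $\alpha\neq1$. Adding a multiple of $b_n$ to $a_n$, we may assume that $G$ is strictly stable. Let its L\'evy density be $c_\pm|x|^{-1-\alpha}$ for $\pm x>0$, with $c_\pm=0$ if $\alpha=2$.

\noindent{\bf Necessity.} Suppose that $c_+c_->0$. In \eqref{family} take $\omega=1$, a small $d_+\neq0$, and $d_-=-d_+e^{i\pi z}$. Then
\[
w_2=0,\qquad w_1=-\Gamma(-z)d_+e^{-i\pi z/2}(1-e^{2\pi iz})\neq0 .
\]
So $\mu_\xi\neq G$ a.s., while $E\mu_\xi=G$ by \eqref{bessel}. With $p^*=\mu_\xi$, $a_n=0$ and $b_n=n^{1/\alpha}$, every $T_n$ has exactly the law $G$. But $\mu_n\eqd\mu_\xi$, so $G$ is not rigid.

\noindent{\bf Sufficiency.} By reflection, assume that $c_-=0$. Let the law of $T_n$ converge to $G$, and let $\mu$ be a limit point. By Lemma 1 (ii),
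\[
E\mu=G,\qquad E\mu^{*2}=G^{*2}*\delta_{A(2)} .
\]
If $\alpha>1$, comparison of the means gives $A(2)=0$. If $\alpha<1$, the support of $G$ is $[0,+\infty)$. Then $E\mu^{*2}$ is carried by $[0,+\infty)$, and it gives $[0,2\epsilon]$ a mass of at least $E(\mu[0,\epsilon]^2)>0$ for every $\epsilon>0$. So $A(2)=0$ again.

Since $c_-=0$, the integral $\int e^{-qx}G(dx)$ is finite for all $q>0$. The r.v. $L(q):=\int e^{-qx}\mu(dx)$ therefore satisfies $EL(q)^2=(EL(q))^2<+\infty$. Hence, a.s., $\mu$ and $G$ have the same Laplace transform at all rational $q>0$, and so $\mu=G$. \fine

Theorems 5 and 6 give two situations in which the limit of one row is a mixture of stable laws of index $1/H$ with a common location. In general this fails even for one row.

\head{Example 2.} {\em For each $\alpha\in(0,1)\cup(1,2)$ there is a limit of sums $(X_1+\dots+X_n)/n^{1/\alpha}$ which is not a translate of a mixture of strictly $\alpha$-stable laws, $\delta_0$ included.}

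The exponents of those laws are $w't^\alpha$ for $t>0$, with $w'$ in the closed sector $\Sigma:=\{|\arg w'|\leq\vartheta\}$, where $\vartheta:=\frac\pi2\min(\alpha,2-\alpha)$. Every $w'\in\Sigma$ satisfies $\im(e^{i\pi\alpha/2}w')\geq0$.

In \eqref{family} put $\epsilon:=e^{-\pi\omega}$, $d_+=1$, $d_-=-2\epsilon e^{i\pi\alpha}$, $c_+=2$ and $c_-=4\epsilon$. Then
\[
w_1w_2=-|\Gamma(-z)|^2e^{-i\pi\alpha}\big(1-2\epsilon^2e^{2\pi i\alpha}\big).
\]
As $\omega\to+\infty$, we have $\im(e^{i\pi\alpha/2}w_0)=O(e^{-\pi\omega})$, whereas Stirling's formula gives
\[
|\im(e^{i\pi\alpha/2}w)|\sim2|\Gamma(-z)|\sim2\sqrt{2\pi}\,\omega^{-\alpha-1/2}e^{-\pi\omega/2}.
\]
Fix $\omega$ so large that one of the points $w_0\pm w$ lies outside $\Sigma$. The law $E\mu_\xi$ is a limit of the stated sums, by Theorem 1. Suppose that it is a translate of a mixture as above. By \eqref{bessel},
\[
F(s):=e^{-w_0s}I_0(ws)=\exp(iys^{1/\alpha})\,Ee^{-sW}\qquad(s>0)
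\]
for a real $y$ and an r.v. $W$ with values in $\Sigma$. This identity extends analytically to $\Delta:=\{s\neq0:|\arg s|<\pi/2-\vartheta\}$, where $|Ee^{-sW}|\leq1$. Hence
\begin{equation}\label{bound}
\log|F(s)|\leq-y\im s^{1/\alpha}\qquad(s\in\Delta).
\end{equation}
On the other hand, if $\re(ws)\neq0$, the asymptotics of $I_0$ give
\begin{equation}\label{growth}
r^{-1}\log|F(rs)|\to\max_\pm\{-\re((w_0\pm w)s)\}\qquad(r\to+\infty).
\end{equation}
By the choice of $\omega$, this limit is positive on a nonempty open subset of $\Delta$. That contradicts \eqref{bound} if $y=0$ or $\alpha>1$. If $y\neq0$ and $\alpha<1$, choose $s\in\Delta$ with $y\im s^{1/\alpha}>0$ and $\re(ws)\neq0$. Then \eqref{bound} forces the limit in \eqref{growth} to be $-\infty$, again a contradiction. \fine

The last example shows that part $1^o$ of Theorem 1 fails for $k=1$. It also shows that the regular variation proved in \cite{KT} for Gaussian limits has no analogue for the other symmetric stable laws.

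\head{Example 3.} Let $0<\alpha<2$ and $\max(\alpha,1)<\beta<2$. For small $\epsilon>0$, the function
\[
\psi(t):=|t|^\beta(1+\epsilon\cos\log|t|)
\]
is strictly increasing on $(0,+\infty)$. It is also an exponent: use \eqref{family} with index $\beta$, $U=0$, $\omega=1$, $c_+=c_-$ and $d_+=d_-$. Let $\eta_1,\eta_2,\dots$ be i.i.d. with c.f. $e^{-\psi}$, so that $E|\eta_1|^\alpha<+\infty$. By Chapter 3 of \cite{ST} there is a sequence $(X_j)$ such that, for finite sums,
\[
E\exp\Big(i\sum t_jX_j\Big)=\exp\Big(-E\Big|\sum t_j\eta_j\Big|^\alpha\Big).
\]
This sequence is exchangeable. With $a_n=0$ and $b_n^\alpha=E|\eta_1+\dots+\eta_n|^\alpha$, every $T_n$ has c.f. $e^{-|t|^\alpha}$.

Now $b_n^\alpha$ is a constant multiple of $\Phi(n)$, where
\[
\Phi(s):=\int_0^{+\infty}\big(1-e^{-s\psi(t)}\big)t^{-1-\alpha}dt .
\]
The function $\Phi$ is increasing and satisfies $\Phi(e^{2\pi\beta}s)=e^{2\pi\alpha}\Phi(s)$. Suppose that $(b_n)$ varies regularly. Then $\Phi(rs)/\Phi(s)$ converges as $s\to+\infty$, for each $r>0$. Being periodic in $\log s$, this ratio is constant in $s$, so $\Phi(s)=\Phi(1)s^{\alpha/\beta}$.

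But $\Phi$ is a Bernstein function whose L\'evy measure has tail $\psi^{-1}(v)^{-\alpha}/\alpha$. By uniqueness of that measure, $\psi(t)$ would be proportional to $t^\beta$, which is false. Hence $(b_n)$ is not regularly varying. \fine

\head{5. Final remarks.} For the whole array and nondegenerate limits, Theorems 1, 2, 4 and 6 answer problems (I) and (II) with no restriction on the law of the summands. Three questions about fewer rows remain open here. We do not know whether convergence of two rows forces a regular norming; three rows do, and one does not. We have not classified the limits of a single row under normings that are not regular, such as that of Example 3. Finally, Theorem 7 concerns uncentered sums, and we do not know whether arbitrary centering constants enlarge the set of admissible exponents.

\begin{thebibliography}{99}

\bibitem{Aldous} D.J. Aldous, Exchangeability and related topics, in {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, Lecture Notes in Math. 1117, Springer, 1985, 1--198.

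\bibitem{BKSch} P. Becker-Kern, H.-P. Scheffler, How to find stability in a purely semistable context, {\em Yokohama Math. J.} 51 (2005), 75--88.

\bibitem{BCCM} I. Berkes, E. Cs\'aki, S. Cs\"org\H{o}, Z. Megyesi, Almost sure limit theorems for sums and maxima from the domain of geometric partial attraction of semistable laws, in {\em Limit Theorems in Probability and Statistics}, Vol. I, J\'anos Bolyai Math. Soc., 2002, 133--157.

\bibitem{BKS} I. Berkes, I. Karatzas, W. Schachermayer, Necessary and sufficient conditions for the lacunary/hereditary laws of large numbers, arXiv:2602.23124 (2026).

\bibitem{BCRT} J.R. Blum, H. Chernoff, M. Rosenblatt, H. Teicher, Central limit theorems for interchangeable processes, {\em Canad. J. Math.} 10 (1958), 222--229.

\bibitem{EZ} S.N. Evans, X. Zhou, Identifiability of exchangeable sequences with identically distributed partial sums, {\em Electron. Comm. Probab.} 4 (1999), 9--13.

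\bibitem{Feller} W. Feller, {\em An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{FLR96} S. Fortini, L. Ladelli, E. Regazzini, A central limit problem for partially exchangeable random variables, {\em Teor. Veroyatnost. i Primenen.} 41 (1996), 353--379.

\bibitem{FLR} S. Fortini, L. Ladelli, E. Regazzini, Central limit theorem with exchangeable summands and mixtures of stable laws as limits, arXiv:1204.4357 (2012).

\bibitem{JS} J. Jacod, A.N. Shiryaev, {\em Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{JH} X. Jiang, M.G. Hahn, Central limit theorems for exchangeable random variables when limits are scale mixtures of normals, {\em J. Theoret. Probab.} 16 (2003), 543--571; erratum, ibid. 25 (2012).

\bibitem{KT} M. Klass, H. Teicher, The central limit theorem for exchangeable random variables without moments, {\em Ann. Probab.} 15 (1987), 138--153.

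\bibitem{Lamperti} J. Lamperti, Semi-stable stochastic processes, {\em Trans. Amer. Math. Soc.} 104 (1962), 62--78.

\bibitem{Lin} J. Lin, A negative answer to a problem of Aldous on determination of exchangeable sequences, {\em Electron. J. Probab.} 21 (2016), no. 30.

\bibitem{OBV} G.L. O'Brien, W. Vervaat, Self-similar processes with stationary increments generated by point processes, {\em Ann. Probab.} 13 (1985), 28--52.

\bibitem{ST} G. Samorodnitsky, M.S. Taqqu, {\em Stable Non-Gaussian Random Processes}, Chapman and Hall, 1994.

\bibitem{Sato} K. Sato, {\em L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{Tanny} D. Tanny, A zero-one law for stationary sequences, {\em Z. Wahrsch. Verw. Gebiete} 30 (1974), 139--148.

\bibitem{Zol} V.M. Zolotarev, {\em One-Dimensional Stable Distributions}, Amer. Math. Soc., 1986.

\end{thebibliography}

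\end{document}
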